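\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}
\newcommand{\C}{\mathbb C}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\MA}{\operatorname{MA}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\SU}{\operatorname{SU}}
\newcommand{\fcal}{\mathcal F}
\newcommand{\gcal}{\mathcal G}
\newcommand{\hcal}{\mathcal H}
\newcommand{\kcal}{\mathcal K}
\newcommand{\ocal}{\mathcal O}
\newcommand{\pcal}{\mathcal P}
\newcommand{\ucal}{\mathcal U}
\newcommand{\ep}{\varepsilon}
\newcommand{\de}{\delta}
\newcommand{\om}{\omega}
\newcommand{\la}{\lambda}
\newcommand{\sm}{\smallsetminus}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{theo}{{\sc Theorem}}[section]
\newtheorem{cor}[theo]{{\sc Corollary}}
\newtheorem{lem}[theo]{{\sc Lemma}}
\newtheorem{prop}[theo]{{\sc Proposition}}

\title[Holes and overcrowding in random linear systems]{Sharp thresholds for holes and overcrowding in random linear systems}
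\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $L$ be a positive Hermitian line bundle over a connected compact complex manifold, and let $V_N$ be a uniformly random subspace of $H^0(M,L^N)$ whose relative dimension tends to $\tau<1$. We determine the limiting zero distributions of all members of $V_N$ at once. They are the positive closed currents in $c_1(L)$ whose potential lies below its maximum on at most a fraction $\tau$ of the manifold. We give the large deviations rate for finding a member near any other current. For an open set $U$ on which some section of $L$ has no zeros, we find the critical value of $\tau$ above which each compact subset of $U$ is, with overwhelming probability, a hole for some member. For $\SU(m+1)$ polynomials we compute the extreme values of the counting function of the unit ball.
\end{abstract}

\maketitle

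\section{Introduction}

This article is about the zeros of the most atypical member of a random linear system. Shiffman, Zelditch and Zrebiec \cite{SZZ} proved that the zeros of a Gaussian section of $L^N$ over an $m$-dimensional manifold overcrowd a domain, or miss it, with probability at most $e^{-cN^{m+1}}$. The exponent is much larger than the dimension of the space of sections, so the estimate survives very large union bounds. This raises a question: \emph{how many independent random sections are needed before some linear combination of them has a hole, and which zero distributions can such combinations have?}

We first fix notation. Let $(L,h)$ be a positive Hermitian holomorphic line bundle over a connected compact complex manifold $M$ of dimension $m$. Put $dd^c=\frac i{2\pi}\partial\bar\partial$, $\om=c_1(L,h)$ and $\mu=\om^m/\int_M\om^m$. The space $H_N=H^0(M,L^N)$ has dimension $d_N\sim c_1(L)^mN^m/m!$. It carries the norm $\|s\|^2=\int|s|^2\,d\mu$, where $|s|=|s|_{h^N}$, and the associated Gaussian measure. Let $V_N$ be the span of $k_N\ge1$ independent Gaussian sections. Throughout the paper we assume that
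\begin{equation}\label{tau}
k_N/d_N\longrightarrow\tau\in[0,1).
\end{equation}

Let $\pcal$ be the set of $\om$-plurisubharmonic ($\om$-psh) functions $u$ with $\max_Mu=0$. It is compact for the $L^1(\mu)$ distance, and $u\mapsto T_u=\om+dd^cu$ identifies it with the space of positive closed $(1,1)$-currents in $c_1(L)$. For $0\ne s\in H_N$ we write
$$\phi_s=\tfrac1N\log|s|^2,\qquad u_s=\phi_s-\max\phi_s\in\pcal,$$
so that $T_{u_s}=\frac1N[Z_s]$ is the normalized zero current. The zeros of the whole system are recorded by the random compact set
$$\ucal(V_N)=\{u_s:0\neq s\in V_N\}\subset\pcal .$$

\begin{theo}\label{shape}
Assume \eqref{tau}, and let
$$\kcal_\tau=\big\{u\in\pcal:\ \mu\{u<0\}\le\tau\big\}.$$
For every $\ep>0$ there is $c>0$ such that, for $N\gg0$, the Hausdorff distance between $\ucal(V_N)$ and $\kcal_\tau$ is at most $\ep$ with probability at least $1-e^{-cN^{m+1}}$. In particular, $\ucal(V_N)\to\kcal_\tau$ almost surely.
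\end{theo}

Thus the number of sections needed to produce a zero distribution depends only on the volume of the set where its potential is negative. The depth of the potential plays no role. We have $\kcal_0=\{0\}$, while $\kcal_\tau$ contains small negative bump functions if $\tau>0$. Hence all members of $V_N$ have equidistributed zeros if and only if $k_N=o(N^m)$.

For the Fubini--Study metric on $\ocal(1)\to\CP^m$, the Gaussian sections are the $\SU(m+1)$ polynomials. Let $B(r)\subset\C^m$ be the ball of radius $r$ about $0$. Let $n_f(r)$ be the unintegrated Nevanlinna counting function, that is, the mean number of zeros of $f$ in $B(r)$ on a complex line through $0$. A single random polynomial has $n_f(1)\approx N/2$ by \cite[Corollary 1.3]{SZZ}. For a system we obtain the exact range.

\begin{cor}\label{poly}
Let $V_N$ be spanned by $k_N$ independent $\SU(m+1)$ polynomials of degree $N$, with $k_N$ as in \eqref{tau}. Define $\de_\tau\in[0,\frac12)$ by $(\frac12+\de_\tau)^m-(\frac12-\de_\tau)^m=\tau$. Then almost surely
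$$\inf_{0\ne f\in V_N}\frac{n_f(1)}N\to\frac12-\de_\tau,\qquad \sup_{0\ne f\in V_N}\frac{n_f(1)}N\to\frac12+\de_\tau .$$
\end{cor}

In one variable, the best combination of $k$ random polynomials therefore has $\frac12(N+k)+o(N)$ zeros in the unit disk. Each parameter can place one zero anywhere, yet it adds only half a zero to the count.

We turn to holes. Theorem \ref{shape} concerns weak limits and does not by itself give a member with no zeros in a prescribed set. It does, however, predict the correct threshold.

\begin{theo}\label{hole}
Assume \eqref{tau}. Let $U\subset M$ be a nonempty open set on which some section of $L$ has no zeros, and put
$$\tau_*(U)=\min\big\{\mu\{u<0\}:\ u\in\pcal,\ T_u=0\text{ on }U\big\}.$$
\begin{enumerate}
\item[(i)] If $\tau<\tau_*(U)$, there are a compact set $K\subset U$ and $c>0$ such that
$$\Prob\{\text{some }s\in V_N\text{ has no zeros on }K\}\le e^{-cN^{m+1}}\qquad(N\gg0).$$
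\item[(ii)] If $\tau>\tau_*(U)$, then for every compact set $K\subset U$ there is $c>0$ such that
$$\Prob\{\text{some }s\in V_N\text{ has no zeros on }K\}\ge1- e^{-cN^{m+1}}\qquad(N\gg0).$$
\item[(iii)] If $(M,L)=(\CP^m,\ocal(1))$ and $U\subset\C^m$ is bounded and convex, then {\rm(ii)} also holds for $K=\overline U$.
\end{enumerate}
\end{theo}

\begin{cor}\label{balls}
For $\SU(m+1)$ polynomials, $\tau_*(B(r))=1$ if $r\ge1$. If $r<1$, then $\tau_*(B(r))\le\alpha_r^m<1$, where $\alpha_r\in(0,1)$ solves
$$\alpha\log\alpha+(1-\alpha)\log(1-\alpha)=\alpha\log r^2 .$$
If $m=1$ and $r<1$, then $\tau_*(B(r))<\alpha_r$, and no minimizer in the definition of $\tau_*(B(r))$ is rotation invariant.
\end{cor}

Let us relate these statements to earlier work, which concerns one section at a time. Equidistribution of its zeros was proved in \cite{SZ}, and Shiffman \cite{Sh} treated a random member of a prescribed subspace. The estimates of \cite{SZZ} were extended to some noncompact manifolds and non-Gaussian laws in \cite{DLM}. In dimension one, Zeitouni--Zelditch \cite{ZZ} and Zelditch \cite{Ze2} proved large deviation principles. Exact hole exponents were obtained by Zhu \cite{Zh} for polydisks and by Wu--Xie \cite{WX} on Riemann surfaces. Ghosh--Nishry \cite{GN} discovered that conditioning on a hole also empties a ``forbidden region'' around it; see \cite{NW}, and \cite{DGW} for compact Riemann surfaces. For an $\SU(2)$ polynomial, the disk $B(r)$ together with its forbidden annulus has measure $\alpha_r$. So the last part of Corollary \ref{balls} says that the hole requiring the fewest parameters is different from the most probable hole.

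An $\ep$-net argument based on \cite[Theorem 3.1]{SZZ} gives the case $\tau=0$ of Theorem \ref{shape}, but it identifies no threshold and constructs no sections. To our knowledge, systems of proportional dimension have not been studied from this point of view. There is an analogy with the thresholds for a random subspace to meet a convex cone \cite{Go,ALMT}, although our cones are not convex.

Theorem \ref{shape} comes from a more precise large deviations result. A \emph{subgeodesic} is a family $(\psi_t)_{0<t<1}$ such that $(x,\zeta)\mapsto\psi_{\Re\zeta}(x)$ is $\om$-psh on $M\times\{0<\Re\zeta<1\}$. For an $\om$-psh function $u$, let $\Gamma^u_t$ be the largest subgeodesic with $\Gamma^u_t\le tu$ for all $t$. This is the weak geodesic from $0$ to $u$. Set
\begin{equation}\label{rate}
g_u=\sup_{0<t<1}\big(-\Gamma^u_t/t\big),\qquad I_\tau(u)=\int_0^{1-\tau}g_u^\uparrow(y)\,dy,
\end{equation}
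where $g_u^\uparrow$ is the increasing rearrangement of $g_u$ on $(0,1)$ with respect to $\mu$. We shall see that $I_\tau:\pcal\to[0,\infty]$ is lower semicontinuous and vanishes exactly on $\kcal_\tau$.

\begin{theo}\label{main}
Assume \eqref{tau}.
\begin{enumerate}
\item[(i)] For every closed set $\fcal\subset\pcal$,
$$\limsup_{N\to\infty}\frac1{Nd_N}\log\Prob\{\ucal(V_N)\cap\fcal\ne\emptyset\}\le-\inf_\fcal I_\tau.$$
\item[(ii)] For every open set $\ocal\subset\pcal$,
$$\liminf_{N\to\infty}\frac1{Nd_N}\log\Prob\{\ucal(V_N)\cap\ocal\ne\emptyset\}\ge-\inf_\ocal I_\tau.$$
\item[(iii)] Let $\tau>0$ and $u\in\kcal_\tau$. For every sufficiently small open neighborhood $\ocal$ of $u$ there are $c,C>0$ such that
$$e^{-CN^{2m+1}}\le\Prob\{\ucal(V_N)\cap\ocal=\emptyset\}\le e^{-cN^{2m+1}}\qquad(N\gg0).$$
\end{enumerate}
\end{theo}

The functional $I_0=\int g_u\,d\mu$ is minus the normalized Monge--Amp\`ere energy, and the case $k_N=m=1$ is the setting of \cite{ZZ,Ze2}. For $\tau>0$, the system omits from this integral the fraction $\tau$ of $M$ on which $g_u$ is largest.

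The proofs compare $V_N$ with the ellipsoid defined by a second metric on $L$. For one section the relevant quantity is the volume of this ellipsoid, whose asymptotics are due to Berman--Boucksom \cite{BB}. For a subspace it is the product of the $d_N-k_N$ longest axes (\S\ref{ellipsoids}), and we evaluate this product by a theorem of Berndtsson \cite{Be}. Part (iii) also uses the lattice of coherent states from \cite{SZZ}. To make an exact hole, we take a zero-free section and move it into $V_N$ by a correction that is exponentially smaller on the hole.

Two questions remain open here. One is the value of $\tau_*(B(r))$ for $r<1$, even when $m=1$. The other is the largest codimension, necessarily $o(N^m)$, at which a random system is still likely to have a member without zeros in $B(1)$.

\section{Background}\label{background}

\subsection{Potentials and weighted norms}
For the following facts see \cite{GZ}. Hartogs' lemma says that if $\om$-psh functions $u_j$ converge to $u$ in $L^1$, then $\limsup\max_K(u_j-f)\le\max_K(u-f)$ for compact $K$ and continuous $f$. The map $u\mapsto u-\max u$ is continuous in $L^1$. Let $\hcal$ be the set of smooth $v$ with $\om+dd^cv>0$. Every $\om$-psh function $u$ is a decreasing limit of functions $v_j\in\hcal$ with $v_j>u$ \cite{BK}.

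For $v\in\hcal$ put $\|s\|_v^2=\int|s|^2e^{-Nv}d\mu$. The diagonal Bergman kernel asymptotics \cite{Ze1} give
\begin{equation}\label{berg}
C_v^{-1}N^m\le\sup_{\|s\|_v=1}|s(x)|^2e^{-Nv(x)}\le C_vN^m\qquad(x\in M,\ N\gg0).
\end{equation}
If $s$ is Gaussian for $\|\cdot\|_v$, then $|s(x)|^2e^{-Nv(x)}$ is the middle term of \eqref{berg} times a standard exponential variable. Hence, as in \cite{SZ},
\begin{equation}\label{typical}
\E\,\|\phi_s-v\|_{L^1}=O(N^{-1}\log N).
\end{equation}

\begin{prop}[{\cite[\S3.2]{SZZ}}]\label{lattice}
Let $v\in\hcal$ and let $D\subset M$ be a nonempty open set. There are $c,C>0$ and, for $N\gg0$, subspaces $Y\subset H_N$ with $\dim Y\ge cd_N$ whose $\|\cdot\|_v$-orthogonal projections satisfy
$$\|P_Ys\|_v^2\le C\sup_D|s|^2e^{-Nv}\qquad(s\in H_N).$$
\end{prop}

Indeed, \cite{SZZ}, applied to $he^{-v}$, provides a number $\asymp N^m$ of points $z_\nu\in D$ whose normalized coherent states have Gram matrix at least $\frac12$. So the values of $s$ at these points are interpolated by a section of squared norm at most $CN^{-m}\sum_\nu(|s|^2e^{-Nv})(z_\nu)$. Changing the volume form only changes $C$. We take for $Y$ the orthogonal complement of the sections vanishing at all $z_\nu$; then $P_Ys$ is the interpolant of least norm.

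\subsection{Geodesics}
The family $u-(1-t)\max u$ is a subgeodesic below $tu$, and $tu$ is upper semicontinuous. So $\Gamma^u$ exists, as an upper envelope.

\begin{lem}\label{props}
\begin{enumerate}
\item[(a)] If $u\le v$, then $g_u\ge g_v$. For constants $c$ we have $g_{u+c}=g_u-c$.
\item[(b)] If $v_j\downarrow u$, then $I_\tau(v_j)\uparrow I_\tau(u)$.
\item[(c)] If $u\in\pcal$, then $g_u\ge0$ and $\{g_u=0\}=\{u=0\}$.
\item[(d)] $I_\tau$ is lower semicontinuous on $\pcal$, with zero set $\kcal_\tau$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) is immediate. In (b), the decreasing limit of $\Gamma^{v_j}_t$ is a subgeodesic between $\Gamma^u_t$ and $tu$, so it equals $\Gamma^u_t$. Exchanging suprema gives $g_{v_j}\uparrow g_u$, and monotone convergence applies to the rearrangements. Part (c) follows from $u\le\Gamma_t^u\le tu$, and it identifies the zero set in (d). Finally, if $v\in\hcal$ and $v>u$, then
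\begin{equation}\label{Ov}
\ocal_v=\{u'\in\pcal:u'<v\}
\end{equation}
is an open neighborhood of $u$ by Hartogs' lemma. On it $I_\tau\ge I_\tau(v)$, so (b) gives semicontinuity.
\end{proof}

In particular $\kcal_\tau$ is compact for every $\tau<1$, and so the minimum in Theorem \ref{hole} is attained.

For $v\in\hcal$, the envelope $\Gamma^v$ is Chen's geodesic \cite{Ch}, which is $C^1$ on $M\times[0,1]$ and convex in $t$. Thus $g_v=-\partial_t\Gamma_t^v|_{t=0}$ is continuous.

\begin{theo}[{Berndtsson \cite[Theorem 3.3]{Be}}]\label{bern}
Let $v\in\hcal$, and let $e^{N\la_1}\le\dots\le e^{N\la_{d_N}}$ be the eigenvalues of $\|\cdot\|_v^2$ relative to $\|\cdot\|^2$. Then $d_N^{-1}\sum\de_{\la_i}$ converges weakly to $(g_v)_*\mu$.
\end{theo}

Clearly $-\max v\le\la_i\le-\min v$. It follows that
\begin{equation}\label{partial}
\frac1{d_N}\sum_{i\le p_N}\la_i\to I_\tau(v)\qquad\text{whenever }p_N/d_N\to1-\tau.
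\end{equation}

\subsection{Contact sets}
Let $\MA(u)$ be the non-pluripolar Monge--Amp\`ere measure of $u$, divided by $\int\om^m$. For an upper semicontinuous function $f$, let $P(f)$ be the largest $\om$-psh function below $f$, when there is one.

\begin{prop}\label{MA} Let $u,u',u_j$ be $\om$-psh.
\begin{enumerate}
\item[(a)] If $u\le0$, then $\MA(u)=\mu$ on $\{u=0\}$.
\item[(b)] If $u'\le u$, then $\MA(u')\le\MA(u)$ on $\{u'=u\}$.
\item[(c)] If $f$ is also quasi-continuous, then $\MA(P(f))$ is carried by $\{P(f)=f\}$.
\item[(d)] If $u_j\to u$ in capacity, then $\liminf\MA(u_j)(O)\ge\MA(u)(O)$ for open $O$.
\end{enumerate}
\end{prop}

Part (a) is due to Di Nezza--Trapani \cite{DT}. Parts (b), (c), (d) are contained in Lemma 2.9, Theorem 2.7 and Theorem 2.6 of \cite{DDL}, respectively.

\section{Random subspaces and ellipsoids}\label{ellipsoids}

In this section $V$ is a uniformly distributed $k$-plane in $\C^d$, where $1\le k<d$, and $p=d-k$. By unitary invariance, $V$ can be realized as the span of $k$ standard Gaussian vectors, or as the kernel of a standard Gaussian $p\times d$ matrix. Let $Q$ be diagonal with entries $0<q_1\le\dots\le q_d$. Write $\|s\|_Q^2=\langle Qs,s\rangle$, and let $\gamma_Q$ be the Gaussian measure of this norm.

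\subsection{Upper bound estimate}

\begin{lem}\label{upper}
For $R>0$,
$$\Prob\{\|s\|_Q^2\le R\|s\|^2\text{ for some }0\ne s\in V\}\le\frac{d\,2^d(Rd)^p}{q_1\cdots q_p}.$$
\end{lem}

\begin{proof}
Let $V=\ker G$. Scale such a vector $s$ so that a coordinate $s_i$ of largest modulus equals $-1$; then $\|s\|_Q^2\le Rd$. Let $G'$ and $Q'$ be obtained by deleting the index $i$. The column $G_i=\sum_{j\ne i}s_jG_j$ lies in the image under $G'Q'^{-1/2}$ of the ball of radius $\sqrt{Rd}$. This ellipsoid is independent of $G_i$ and has volume
$$\frac{\pi^p}{p!}(Rd)^p\det(G'Q'^{-1}G'^*).$$
A Gaussian $p\times p$ determinant has mean square $p!$. By the Cauchy--Binet formula, the determinant above therefore has mean at most $p!\,2^d/(q_1\cdots q_p)$. The density of $G_i$ is at most $\pi^{-p}$, and we sum over $i$.
\end{proof}

\subsection{Lower bound estimate}

\begin{lem}\label{lower}
If $q_1\ge1$ and $\gcal\subset\C^d$ is open, then
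$$\Prob\{V\cap\gcal\ne\emptyset\}\ge\frac{2^{-d}\,\gamma_Q(\gcal)}{q_1\cdots q_{p+1}}.$$
\end{lem}

\begin{proof}
Write $V=V'+\C g$, where $V'$ is a uniform $(k-1)$-plane and $g$ is an independent standard Gaussian vector. Condition on $V'$, and let $\pi:\C^d\to\C^d/V'$ be the projection. If $\pi g\in\pi\gcal$, then $V$ meets $\gcal$.

The law of $\pi g$ and the measure $\pi_*\gamma_Q$ are the Gaussian measures of the two quotient norms. The density of the first with respect to the second is
$$\frac{\det(Q|_{V'})}{\det Q}\,e^{\|y\|_Q^2-\|y\|^2}\ \ge\ \frac{\det(Q|_{V'})}{\det Q},$$
where $Q|_{V'}$ is the compression of $Q$ to $V'$. Also $\pi_*\gamma_Q(\pi\gcal)\ge\gamma_Q(\gcal)$. By symmetry, each normalized Pl\"ucker coordinate of $V'$ has mean square $\binom d{k-1}^{-1}$. So Cauchy--Binet gives $\E\det(Q|_{V'})\ge2^{-d}q_{p+2}\cdots q_d$.
\end{proof}

\subsection{Small singular values}

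The next lemma is a form of the standard argument using the distance from a column to the span of other columns.

\begin{lem}\label{sing}
Let $G$ be a standard Gaussian $n\times p$ matrix, with $1\le l\le p\le n$. The probability that $\|Gx\|\le t\|x\|$ for all $x$ in some $l$-dimensional subspace is at most $\binom pl(pt^2)^{l(n-p+l)}$.
\end{lem}

\begin{proof}
Choose a set $J$ of $l$ indices at which the Pl\"ucker coordinate of the subspace has largest modulus. By Cramer's rule, the subspace has a basis $(x^j)_{j\in J}$ with $x^j_i=\de_{ij}$ for $i\in J$ and $|x^j_i|\le1$ for all $i$. Hence every column $G_j$ with $j\in J$ lies within $t\sqrt p$ of the span of the columns outside $J$. That span has codimension $n-p+l$. For fixed $J$, and given the span, these $l$ events are independent and each has probability at most $(pt^2)^{n-p+l}$.
\end{proof}

Bounding each entry separately also shows that a standard Gaussian matrix with at most $d_N$ rows and columns satisfies
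\begin{equation}\label{opnorm}
\Prob\{\|G\|>e^{\ep N}\}\le d_N^2\exp(-e^{2\ep N}/d_N^2).
\end{equation}

\section{Proof of the main results}

From now on $d=d_N$ and $p=d_N-k_N$, and $N$ is large.

\subsection{Proof of Theorem \ref{main}}

\subsubsection{Part {\rm(i)}}
Let $v\in\hcal$. If $u_s$ lies in the set $\ocal_v$ of \eqref{Ov}, then $\|s\|_v^2\le\max|s|^2\le CN^m\|s\|^2$. Lemma \ref{upper} and \eqref{partial} give
$$\Prob\{\ucal(V_N)\cap\ocal_v\ne\emptyset\}\le\exp\big(-Nd\,(I_\tau(v)+o(1))\big).$$
Let $A<\inf_\fcal I_\tau$. By Lemma \ref{props}(b), the sets $\ocal_v$ with $I_\tau(v)>A$ cover $\fcal$. A finite subcover yields (i).

\subsubsection{Part {\rm(ii)}}
Let $u\in\ocal$. There is $\de>0$ such that
\begin{equation}\label{nbhd}
\|\phi_s-u\|_{L^1}<\de\ \Longrightarrow\ u_s\in\ocal .
\end{equation}
Take $v_j\downarrow u$ in $\hcal$ and put $v=v_j-\max v_j$. Since $\max v_j\to0$, we have $\|v-u\|_{L^1}<\de/2$ for large $j$. Apply Lemma \ref{lower} to the norm $\|\cdot\|_v\ge\|\cdot\|$ and the set $\gcal=\{s\ne0:\|\phi_s-u\|_{L^1}<\de\}$. Its Gaussian measure for $\|\cdot\|_v$ tends to $1$ by \eqref{typical}. By \eqref{partial} and Lemma \ref{props}(a), the lower limit in (ii) is at least
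$$-I_\tau(v)\ge-I_\tau(u)-\max v_j.$$
Let $j\to\infty$.

\subsubsection{The upper bound in {\rm(iii)}}
Let $\ocal$ be any neighborhood of $u\in\kcal_\tau$. Choose $\de$ as in \eqref{nbhd} and put $\ep=\de/10$. Fix $v\in\hcal$ with $u<v<\ep$ and $\|v-u\|_{L^1}<\ep$.

We have $g_v\le0$ on $\{u=0\}$, a set of measure at least $1-\tau$. Since $g_v$ is continuous and $M$ is connected, either $g_v<\ep$ everywhere or the open set $\{0<g_v<\ep\}$ is nonempty. As $\tau>0$, in both cases $\mu\{g_v<\ep\}>1-\tau$. By Theorem \ref{bern} there is $a>0$ with
\begin{equation}\label{room}
n:=\#\{i:\la_i<\ep\}\ge p+ad .
\end{equation}
Also $\la_i>-\ep$ for all $i$.

\smallskip
\emph{Claim. Let $D\subset M$ be an open ball. Outside an event of probability at most $e^{-cN^{2m+1}}$, there are $s\in V_N$ and $x\in D$ with $\|s\|_v=1$ and $|s(x)|^2e^{-Nv(x)}\ge e^{-7\ep N}$.}
\smallskip

To prove this, identify $(H_N,\|\cdot\|_v)$ isometrically with $\C^d$ using an eigenbasis, and put $Q=\operatorname{diag}(e^{N\la_i})$. Within the proof of the claim, norms and projections refer to these coordinates. Then $V_N=\ker(G^*Q^{-1/2})$ for a standard Gaussian $d\times p$ matrix $G$, so $V_N^\perp$ is the range of $Q^{-1/2}G$.

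Take $Y$ from Proposition \ref{lattice}. After passing to a subspace, we may assume that $l=\dim Y$ satisfies $c_0d\le l\le\min(ad,p)$ for some $c_0>0$. If the conclusion of the claim fails, then $\|P_YP_{V_N}\|\le e^{-3\ep N}$. Taking adjoints,
$$\|P_{V_N}y\|\le e^{-3\ep N}\|y\|\qquad(y\in Y).$$
Write $y-P_{V_N}y=Q^{-1/2}G\xi(y)$, with $\xi:Y\to\C^p$ linear. By \eqref{opnorm} we may assume that $\|G\|\le e^{\ep N}$. Then $\|y\|\le2e^{3\ep N/2}\|\xi(y)\|$, and in particular $\xi$ is injective.

Let $F$ be the intersection of $Y^\perp$ with the span of the first $n$ coordinate vectors, and let $F'=Q^{-1/2}F$. These subspaces are not random, and $\dim F'\ge p$ by \eqref{room}. A unit vector $f'=Q^{-1/2}f$ of $F'$ has $\|f\|\le e^{\ep N/2}$. Therefore
$$|\langle G\xi(y),f'\rangle|=|\langle P_{V_N}y,f\rangle|\le e^{-5\ep N/2}\|y\|\le2e^{-\ep N}\|\xi(y)\|.$$
So the standard Gaussian matrix $P_{F'}G:\C^p\to F'$ has norm at most $2e^{-\ep N}$ on an $l$-dimensional subspace. By Lemma \ref{sing}, this has probability at most $2^p(4pe^{-2\ep N})^{l^2}\le e^{-cN^{2m+1}}$. The claim is proved.

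Next we choose a cover of $M$ by balls $D_1,\dots,D_J$ with the following property: if $\phi$ is $\om$-psh, $\phi\le v+\ep$, and $\phi\ge v-8\ep$ at some point of each $D_j$, then $\|\phi-v\|_{L^1}\le9\ep$. Any sufficiently fine cover will do. Otherwise, counterexamples for finer and finer covers would have an $\om$-psh limit point $\phi\le v+\ep$. By Hartogs' lemma, $\max(\phi-v)\ge-8\ep$ on every closed ball. Upper semicontinuity would then give $\phi\ge v-8\ep$ everywhere, a contradiction.

Suppose that the conclusion of the claim holds for each $D_j$, at points $x_j$. With $V_N$ fixed, let $s$ be a Gaussian vector of $(V_N,\|\cdot\|_v)$. For each $j$, the inequality $|s(x_j)|^2e^{-Nv(x_j)}\ge e^{-8\ep N}$ fails with probability at most $e^{-\ep N}$. Moreover $\|s\|_v^2\le2d$ with probability at least $\frac12$. Hence some $s\in V_N$ satisfies all these conditions, and $\phi_s\le v+\ep$ by \eqref{berg}. For this section $\|\phi_s-u\|_{L^1}<10\ep$, so $u_s\in\ocal$.

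\subsubsection{The lower bound in {\rm(iii)}}
Choose $x$ with $u(x)=0$. Let $W\subset H_N$ consist of the sections vanishing to order at least $\beta N$ at $x$. Since $\tau<1$, we can fix $\beta>0$ with $\dim W\ge k_N$. By \eqref{berg} and the Schwarz lemma, $|w(z)|\le C^N\|z\|^{\beta N}\|w\|$ for $w\in W$, in coordinates centered at $x$. So $|w|\le e^{-N}\|w\|$ on a fixed ball $D$ about $x$.

With probability at least $(e^{-6N}/2)^{d^2}$, all coordinates of the $k_N$ generators in an orthonormal basis of $W^\perp$ have modulus at most $e^{-3N}$. Independently, by Lemma \ref{sing} with $l=1$, the matrix of their $W$-components has least singular value at least $e^{-N}$ with probability at least $\frac12$. When both events occur, every $s\in V_N$ has the form $w+w'$ with $w\in W$, $w'\perp W$ and $\|w'\|\le de^{-2N}\|w\|$. Then $|s|\le2e^{-N}\|s\|$ on $D$. Thus $\ucal(V_N)$ lies in the closed set $\{u'\in\pcal:u'\le-1\text{ on }D\}$, which does not contain $u$. This proves the bound for every $\ocal$ disjoint from that set.\qed

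\subsection{Two lemmas on holes}

The first lemma lowers a potential on the hole while losing little of its contact set.

\begin{lem}\label{gain}
Let $u\in\pcal$ satisfy $\mu\{u<0\}<\tau$, and let $K$ be a compact set with $\mu(K\cap\{u=0\})=0$. Then there are $\eta>0$ and $u'\in\pcal$ such that $\mu\{u'<0\}<\tau$ and $u'\le u-\eta$ on $K$.
\end{lem}

\begin{proof}
Choose a continuous $\chi:M\to[0,1]$, equal to $1$ on $K$, such that $O=M\sm\supp\chi$ satisfies $\mu(O\cap\{u=0\})>1-\tau$. Let $u^\eta=P(u-\eta\chi)$ and $A_\eta=O\cap\{u^\eta=u\}$. Since $u-\eta\le u^\eta\le u$, Proposition \ref{MA}(b)--(d) gives
$$\MA(u)(O)\le\liminf_{\eta\to0}\MA(u^\eta)(O)=\liminf_{\eta\to0}\MA(u^\eta)(A_\eta)\le\liminf_{\eta\to0}\MA(u)(A_\eta).$$
Hence $\MA(u)(O\sm A_\eta)\to0$. By Proposition \ref{MA}(a), $\mu\big(\{u=0\}\cap(O\sm A_\eta)\big)\to0$. So $\mu\{u^\eta=0\}>1-\tau$ for small $\eta$, and we take $u'=u^\eta$.
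\end{proof}

The second lemma supplies a zero-free section. It is a variant of the approximation theorems of Duval--Sibony \cite{DS} and Guedj \cite{Gu}, and the proof follows their method.

\begin{lem}\label{approx}
Let $u\in\pcal$, $0\ne\sigma\in H^0(M,L)$ and $\ep>0$. Let $K$ be a compact set disjoint from $Z_\sigma\cup\supp T_u$. For $N\gg0$ there is $\sigma_N\in H_N$ with $|\sigma_N|\le1$ on $M$ and $|\sigma_N|^2\ge e^{N(u-\ep)}$ on $K$.
\end{lem}

\begin{proof}
Normalize $\max|\sigma|=1$. It suffices to find one section $s$, of some degree $n_0$, with $\phi_s\le\ep/3$ on $M$ and $\phi_s\ge u-\ep/3$ on $K$. For $N=jn_0+i$ with $0\le i<n_0$, we can then take $\sigma_N=(e^{-n_0\ep/6}s)^j\sigma^i$.

\emph{The weight.} The manifold $X=M\sm Z_\sigma$ is affine, and $\rho=-\log|\sigma|^2\ge0$ is an exhaustion with $dd^c\rho=\om$. Fix a small $\de>0$ and put $\psi=(1-\de)(u+\rho)$. This function is psh on $X$ and pluriharmonic on $X_0=X\sm\supp T_u$. Choose $A>0$ with $\rho-A<\psi$ on $K$, and then $R$ with $\de R>A+\de$.

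Take holomorphic vector fields $\xi_1,\dots,\xi_q$ spanning $TX$. Let $\Phi(x,t)$ be the time-one flow of $\sum t_j\xi_j$. For $\rho(x)<R+2$ and small $t\in\C^q$, it is holomorphic, and it is a submersion in $t$. Let $\tilde\psi(x)$ be the average of $\psi(\Phi(x,t))$ against a smooth radial probability density supported near $t=0$. If the support is small enough, then on $\{\rho<R+1\}$ the function $\tilde\psi$ is smooth and psh, and
$$\psi\le\tilde\psi\le(1-\de)\rho+\de,\qquad\tilde\psi=\psi\ \text{ near }K.$$
Moreover $\tilde\psi(x)>\psi(x)$ for $x\in\supp T_u$, because the psh function $\psi(\Phi(x,\cdot))$ is then not harmonic in any neighborhood of $0$.

Define $\Psi=\max(\tilde\psi,\rho-A)$ on $\{\rho<R+1\}$ and $\Psi=\rho-A$ on $\{\rho\ge R\}$. The definitions agree on the overlap. The function $v=\Psi-\rho$ extends to a continuous $\om$-psh function on $M$, with $v\le\de$. The difference $\Psi-\psi$ is nonnegative and lower semicontinuous. Its zero set $E$ is a compact subset of $X_0$ containing a neighborhood of $K$.

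\emph{The section.} Take a smoothly bounded open set $\Omega$ with $E\subset\Omega\Subset X_0$, and $\chi\in C_c^\infty(\Omega)$ equal to $1$ near $E$. On $\supp d\chi$, the function $\Psi-\psi$ has a positive lower bound. On $\overline\Omega$, write the closed form $\Im\partial\psi$ as $d\beta+\sum a_j\theta_j$, where the $\theta_j$ are finitely many closed real forms with periods in $2\pi\mathbb Z$. By Dirichlet's approximation theorem, along a sequence $n\to\infty$ there are integers $n_j$ with $n_j-na_j\to0$. The functions
$$f_n=\exp\Big(\frac n2\psi+in\beta+i\int\sum n_j\theta_j\Big)$$
are single valued on $\Omega$. They satisfy $|f_n|^2=e^{n\psi}$ and $|\bar\partial f_n|=o(1)e^{n\psi/2}$.

Fix an integer $b\ge0$ such that $L^b\otimes K_M^{-1}$ has positive curvature. The H\"ormander--Demailly estimate \cite{De} gives a section $w$ of $L^{n+b}$ with $\bar\partial w=\bar\partial(\chi f_n)\,\sigma^{n+b}$ and
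$$\int|w|^2e^{-nv}d\mu\le C\int|\bar\partial(\chi f_n)|^2e^{-n\Psi}d\mu\longrightarrow0 .$$
The holomorphic section $s=\chi f_n\sigma^{n+b}-w$ has $\int|s|^2e^{-nv}d\mu=O(1)$. By \eqref{berg}, $\phi_s\le\de+o(1)$ on $M$.

On a small ball in $E$ centered at a point of $K$, choose holomorphic functions $F_n$ with $|F_n|^2=e^{n\psi}$. The function $w/(F_n\sigma^{n+b})$ tends to $0$ in $L^2$, and its $\bar\partial$ tends to $0$ uniformly. By the Bochner--Martinelli formula it tends to $0$ locally uniformly. Hence, on $K$,
$$\phi_s=\psi-\rho+o(1)\ge u-\de\max_K\rho+o(1).$$
It remains to take $\de$ small and then $n$ large.
\end{proof}

\subsection{Completion of the proofs}

\subsubsection{Proof of Theorem \ref{shape}}
By Lemma \ref{props}(d), $I_\tau$ has a positive infimum on the compact set of potentials at distance at least $\ep$ from $\kcal_\tau$. Theorem \ref{main}(i) bounds the probability that $\ucal(V_N)$ meets this set. If $\tau=0$ we are done, since $\kcal_0$ is a point and $\ucal(V_N)$ is nonempty. If $\tau>0$, apply the upper bound of Theorem \ref{main}(iii) at each point of a finite $\ep/2$-net of $\kcal_\tau$. Almost sure convergence follows from the Borel--Cantelli lemma.\qed

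\subsubsection{Proof of Theorem \ref{hole}}
For (i), exhaust $U$ by an increasing sequence of open sets $U_j\Subset U$. The closed sets $\fcal_j=\{u\in\pcal:T_u=0\text{ on }U_j\}$ decrease, and their intersection misses the compact set $\kcal_\tau$. So some $\fcal_j$ misses $\kcal_\tau$. Take $K=\overline U_j$ and apply Theorem \ref{main}(i) to $\fcal_j$.

For (ii) and (iii), it suffices to find $a>0$, subspaces $W_N\subset H_N$, and sections $\sigma_N$ without zeros on $K$, such that
\begin{equation}\label{goal}
\begin{gathered}
\dim W_N\ge p+ad,\qquad\|\sigma_N\|\le1,\\
|w|\le e^{-aN}\|w\|\,|\sigma_N|\quad\text{on }K\quad\text{for all }w\in W_N.
\end{gathered}
\end{equation}
Indeed, write $V_N=\ker G$, with $G:H_N\to\C^p$ standard Gaussian. Apply Lemma \ref{sing} with $l=1$ to the adjoint of $G|_{W_N}$, and use \eqref{opnorm}. Outside an event of probability $e^{-cN^{m+1}}$, the map $G|_{W_N}$ has a right inverse of norm less than $e^{aN/2}$, and $\|G\|\le e^{aN/2}$. So there is $w\in W_N$ with $Gw=-G\sigma_N$ and $\|w\|<e^{aN}$. Then $\sigma_N+w\in V_N$, and it has no zeros on $K$ because $|w|<|\sigma_N|$ there.

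Let $u$ attain the minimum $\tau_*(U)<\tau$. Since $\MA(u)=0$ on $U$, Proposition \ref{MA}(a) shows that $\mu(U\cap\{u=0\})=0$. Given a compact set $K\subset U$, take $u'$ and $\eta$ from Lemma \ref{gain}, and put $\ep=\eta/8$. As $u$ is continuous on $K$, a decreasing approximation of $u'$ provides $v\in\hcal$ with $v>u'$ on $M$ and $v\le u-\eta+\ep$ on $K$.

Let $W_N$ be spanned by the eigenvectors of $\|\cdot\|_v^2$ with $\la_i<\ep$. We have $\mu\{g_v<\ep\}\ge\mu\{u'=0\}>1-\tau$, so Theorem \ref{bern} gives the dimension bound in \eqref{goal} for small $a$. Take $\sigma_N$ from Lemma \ref{approx}. For $w\in W_N$, \eqref{berg} gives
\begin{equation}\label{ratio}
|w|^2\le e^{N(v+2\ep)}\|w\|^2\le e^{N(u-\eta+3\ep)}\|w\|^2\le e^{-\eta N/2}\|w\|^2|\sigma_N|^2\quad\text{on }K.
\end{equation}
This proves \eqref{goal}, and hence (ii).

In (iii) we have $\mu(\partial U)=0$, so Lemma \ref{gain} applies to $\overline U$. Thus the same $\eta$ works in \eqref{ratio} for all compact $K\subset U$. Choose the origin in $U$ and regard sections as polynomials. The dilation $z\mapsto\kappa z$ extends to an automorphism of $(\CP^m,\ocal(1))$ that tends to the identity as $\kappa\to1$. We can therefore fix $\kappa<1$ such that, for $N\gg0$, the operator $f(z)\mapsto f(\kappa z)$ on $H_N$ and its inverse have norm at most $e^{\eta N/16}$.

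By convexity $\kappa\overline U\subset U$. Construct $W_N$ and $\sigma_N$ for this compact set, apply the operator to both, and divide the image of $\sigma_N$ by $e^{\eta N/16}$. By \eqref{ratio}, the resulting objects satisfy $|w|\le e^{-\eta N/8}\|w\|\,|\sigma_N|$ on $\overline U$ and $\|\sigma_N\|\le1$. This is \eqref{goal} for $K=\overline U$.\qed

\subsubsection{Proof of Corollary \ref{poly}}
For $u\in\pcal$, let $S_u(x)$ be the mean of $u+\log(1+\|z\|^2)$ over the sphere $\|z\|^2=e^x$. This is a convex function of $x$, and Jensen's formula gives $n_f(1)/N=S'_{u_f}(0-)$. If $u_j\to u$ in $\pcal$, then $S_{u_j}\to S_u$ locally uniformly. So all limit points of $S_{u_j}'(0-)$ lie in $[S_u'(0-),S_u'(0+)]$.

The function $F(\de)=(\frac12+\de)^m-(\frac12-\de)^m$ is a convex increasing bijection from $[0,\frac12]$ to $[0,1]$. We first show that every $u\in\pcal$ satisfies
\begin{equation}\label{reflect}
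\tfrac12-\de\le S_u'(0-)\le S_u'(0+)\le\tfrac12+\de,\qquad\text{where }F(\de)=\mu\{u<0\}.
\end{equation}
We use a reflection argument of a kind familiar in partial balayage \cite{GS}.

For almost every projective line $\ell$ through $0$, the restriction of $u$ is $\om$-subharmonic. Let $\nu_\ell=(\om+dd^cu)|_\ell$, a probability measure. In a unitary coordinate $\zeta$ on $\ell$, the numbers $S_u'(0-)$ and $1-S_u'(0+)$ are the averages over $\ell$ of $\nu_\ell\{|\zeta|<1\}$ and $\nu_\ell\{1<|\zeta|\le\infty\}$. Let $D$ be either of these two hemispheres, and put
$$\hat u(\zeta)=\max\{u(\zeta),u(1/\bar\zeta)\},\qquad A_\ell=\{\hat u<0\},\qquad\de_\ell=\int_{A_\ell\cap D}\om .$$
The set $A_\ell$ is symmetric in the equator and is contained in $\{u<0\}$. We have $\hat u\ge u$, with equality on the equator. Comparing one-sided derivatives of circular means there gives $\nu_\ell(D)\ge T_{\hat u}(D)$. By Proposition \ref{MA}(a) on $\ell$, we conclude that
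$$\nu_\ell(D)\ge\tfrac12-\de_\ell .$$

Let $t=\|z\|^2/(1+\|z\|^2)$. Under $\om|_\ell$ it is uniformly distributed on $[0,1]$, and the reflection sends $t$ to $1-t$. The measure $\mu$ is the average over $\ell$ of $mt^{m-1}\om|_\ell$. Since $t^{m-1}+(1-t)^{m-1}$ is a nondecreasing function of $|t-\frac12|$,
$$\int_{A_\ell}mt^{m-1}\om=\int_{A_\ell\cap D}m\big(t^{m-1}+(1-t)^{m-1}\big)\om\ge F(\de_\ell).$$
Averaging over $\ell$ and using the convexity of $F$, we find that the average of $\de_\ell$ is at most $\de$. This proves \eqref{reflect}.

To see that the bounds are approached, let $\varphi(x)=\log(1+e^x)$, so that $\varphi'(x)=t$ when $\|z\|^2=e^x$. Given $0<t_1<t_2<1$, replace $\varphi$ on $\{t_1<t<t_2\}$ by the maximum of its tangent lines at the two endpoints. The result is $S_u$ for a radial $u\in\pcal$ with $\mu\{u<0\}=t_2^m-t_1^m$. The tangent lines meet at
\begin{equation}\label{corner}
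x=\frac1{t_2-t_1}\int_{t_1}^{t_2}\log\frac t{1-t}\,dt,
\end{equation}
which has the sign of $t_1+t_2-1$. For $\tau>0$ and small $\ep>0$, the choice $(t_1,t_2)=(\frac12-\de_\tau+\ep,\frac12+\de_\tau)$ thus gives $u\in\kcal_\tau$ with $S_u'(0)=\frac12-\de_\tau+\ep$. The choice $(\frac12-\de_\tau,\frac12+\de_\tau-\ep)$ gives $S_u'(0)=\frac12+\de_\tau-\ep$. Together with \eqref{reflect} and Theorem \ref{shape}, this proves the corollary.\qed

\subsubsection{Proof of Corollary \ref{balls}}
If $T_u=0$ on $B(1)$, then $S_u'(0-)=0$, and \eqref{reflect} forces $\mu\{u<0\}=1$. This settles the case $r\ge1$.

Let $r<1$. The function $\Lambda(\alpha)=\frac1\alpha\int_0^\alpha\log\frac t{1-t}\,dt$ increases strictly from $-\infty$ to $0$ on $(0,1]$, and $\Lambda(\alpha_r)=\log r^2$. Perform the tangent line construction with $t_1=0$ (the line is then the horizontal asymptote) and $t_2=\alpha_r$. By \eqref{corner}, it gives $u_0\in\pcal$ with $T_{u_0}=0$ on $B(r)$ and $\mu\{u_0<0\}=\alpha_r^m$. By convexity of $S_u$, every radial $u\in\pcal$ with $T_u=0$ on $B(r)$ satisfies $u\le u_0$. It therefore remains to find, for $m=1$, a competitor with $\mu\{u<0\}<\alpha_r$.

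Put $D=B(r)$. For small $\ep>0$ define
$$\psi=\ep\Re z^2\quad(|z|\le r),\qquad\psi=\frac{\alpha_r}2\log\frac{|z|^2}{r^2}+\ep\Re\frac{r^4}{z^2}\quad(|z|\ge r).$$
This function is continuous, and its radial derivative has a positive jump across $\partial D$, so it is subharmonic. Since $\alpha_r\log(|z|^2/r^2)\le\log(1+|z|^2)$, the function $f=\psi-\log(1+|z|^2)$ is negative except at $0$, and $f\in\pcal$.

Let $u$ be the regularized upper envelope of the nonpositive $\om$-subharmonic functions that are at most $f$ on $\overline D$. Then $u=f$ on $D$, and also on $\partial D$ because $D$ is not thin at its boundary points. So $u\in\pcal$ and $T_u=0$ on $D$. Let $\Omega=\{u<0\}$ and $\alpha=\mu(\Omega)$. By balayage, $T_u=0$ on $\Omega\sm\overline D$. By Proposition \ref{MA}(a), $T_u=\om$ on $\{u=0\}$. Hence
$$dd^cu=\nu-\mathbf 1_\Omega\,\om,$$
where $\nu$ is a positive measure on $\partial D$, necessarily of mass $\alpha$. Integrating $\log|z|^2$ against this identity gives
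$$0\le u(0)-u(\infty)=\alpha\log r^2-\int_\Omega\log|z|^2\,\om\le\alpha\big(\Lambda(\alpha_r)-\Lambda(\alpha)\big).$$
The last step holds because, among sets of measure $\alpha$, the disk $\{t<\alpha\}$ minimizes the integral, uniquely up to null sets. Thus $\alpha\le\alpha_r$.

If $\alpha=\alpha_r$, then $\Omega=\{t<\alpha_r\}$ up to a null set. In that case $u-u_0$ is harmonic on $\{|z|>r\}$ and vanishes almost everywhere on $\{t>\alpha_r\}$. It then vanishes on $\{|z|>r\}$ and, by non-thinness, on $\partial D$. This is impossible, since $u_0$ is constant on $\partial D$ and $f$ is not. Hence $\tau_*(D)\le\alpha<\alpha_r$.\qed

\end{document}
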